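\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{bsp}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eqD}{\overset{\mathcal{D}}{=}}
\newcommand{\supp}{\operatorname{supp}}

\title{A Critical Dimension for Characterizing Compactly Supported Laws\\ by Interpoint Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smooth divergences for which equality of the two within-sample distributions and the between-sample distribution forces two compactly supported laws to coincide. Let $h$ be a smooth divergence with non-degenerate Hessian on an open subset of $\R^k$, and let $h(x,y)-h(y,x)$ vanish to order exactly $2+j$ on the diagonal, where $j=\infty$ is allowed. Then $h$ has this property if and only if $k\le 2j$. For $k>2j$ it suffices that one of the laws has a density in $L^{2k/(k+2j)}$. This exponent is sharp for every such $h$: below it we construct infinite-dimensional families of densities, continuous except at one point, whose three distributions agree exactly. In particular, the entropic (Kullback--Leibler) distance characterizes compactly supported laws in dimensions one and two and in no higher dimension. For $k\ge3$ the only smooth Bregman divergences that do so are the squared Mahalanobis distances. Comparing the between-sample distribution in both argument orders restores the characterization in every dimension. We also prove a stability inequality for laws on a fixed compact set.
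\end{abstract}

\section{Introduction}

Many two-sample procedures see multivariate data only through pairwise dissimilarities. Examples are energy statistics \cite{SR04,BF04}, kernel tests \cite{G12}, the Cram\'er--von Mises comparison of \cite{MV19} and the averaged Wilcoxon test of \cite{BMP24}. Let $X_1,X_2,X_3\sim P$ and $Y_1,Y_2,Y_3\sim Q$ be independent, and let $h$ be a dissimilarity. The basic question about this reduction is whether
\begin{equation}\label{E}
h(X_1,X_2)\eqD h(Y_1,Y_2)\eqD h(X_3,Y_3)
\end{equation}
implies $P=Q$. Maa, Pearl and Bartoszy\'nski \cite{MPB96} proved that it does for homogeneous, translation-invariant $h$ and square-integrable densities satisfying a Lebesgue point condition. Betken, Marjanovic and Proksch removed the invariance assumptions.

\begin{Theorem}[cf.\ Theorem 3 in \cite{BMP25}]\label{thm:BMP}
Let $h\ge0$ vanish exactly on the diagonal and be volume-regular: the volumes of small $h$-balls around $x$ are positive, tend to zero with the radius, and are uniformly comparable to $\delta(x)$ times those around a reference point. Let $P,Q$ have densities $f,g$ that are Lebesgue differentiable along $h$-balls and have uniformly bounded centered oscillation. If $f\delta$, $g\delta$, $f^2\delta$ and $g^2\delta$ are integrable, then \eqref{E} implies $P=Q$.
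\end{Theorem}

This theorem does not require $h$ to be symmetric, and so it reaches the divergences of information theory. It does restrict the laws. For the Euclidean distance no restriction is needed, because $e^{-|x-y|}$ has a positive Fourier transform. One might therefore expect that integrability is only a device of the proof and that symmetry is irrelevant. We show that the two are tied together.

Consider the entropic distance on $\R^k_{>0}$, which is Example 3 in \cite{BMP25}:
\begin{equation}\label{entropic}
h(x,y)=\sum_{i=1}^k\Big(x_i\log\frac{x_i}{y_i}-x_i+y_i\Big),\qquad
h(y,x)-h(x,y)=\sum_{i=1}^k\frac{(y_i-x_i)^3}{6x_i^2}+O(|x-y|^4).
\end{equation}
Since $h$ is of order $|x-y|^2$, its asymmetry has relative size $t$ on pairs at distance $t$. Heuristically, such pairs carry a signal of size $t^k\|f-g\|_{L^2}^2$. The asymmetry adds a term that couples $f-g$ with $f$ itself and can be as large as
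\[
t\cdot t^{k/2}\|f-g\|_{L^2}\cdot \mathbb P(|X_1-X_2|<t)^{1/2}.
\]
This term can overwhelm the signal if $\mathbb P(|X_1-X_2|<t)\gg t^{k-2}$, which is possible precisely when $k\ge3$.

We prove that this count is exact, for every smooth divergence. If $h(x,y)-h(y,x)$ vanishes to order $2+j$, then \eqref{E} characterizes all compactly supported laws if and only if $k\le2j$. In higher dimensions the sharp integrability exponent for compactly supported densities is $2k/(k+2j)$. For the entropic distance the critical dimension is two. The exponent $2k/(k+2)$ tends to $2$, so the square integrability in Theorem~\ref{thm:BMP} cannot be weakened to any $L^p$ condition with $p<2$ independent of $k$.

For the positive half we use a kernel comparison, as in \cite{BF04,G12}. The fact that a localized kernel $e^{-\sqrt h/t}$ is elliptic with parameter is due to Gimperlein, Goffeng and Louca \cite{GGL22}, who used it to study the magnitude of metric spaces. We add an estimate for its antisymmetric part. The main work is the negative half, where three distribution functions must be matched exactly, at all radii, for a divergence with no invariance. We are not aware of an earlier counterexample for any smooth divergence.

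Section 2 states and proves the characterization, together with a stability inequality. Section 3 applies it to standard divergences, and Section 4 discusses its limits.

\section{Characterization}

Throughout, $\Omega\subset\R^k$ is open and non-empty, and ``compactly supported'' means supported in a compact subset of $\Omega$. We work with the usual contrast functions of information geometry \cite{Egu92,AN00}.

\begin{Def}[Smooth divergence]
A continuous function $h:\Omega\times\Omega\to[0,\infty)$ is a \emph{smooth divergence} if it vanishes exactly on the diagonal, is $C^\infty$ near the diagonal, and $G(x):=\frac12\partial_y^2h(x,y)|_{y=x}$ is positive definite for every $x$.
\end{Def}

\begin{Def}[Order of symmetry]
The \emph{order of symmetry} $j$ of $h$ is the supremum of the integers $i$ such that $h(x,y)-h(y,x)=O(|x-y|^{2+i})$ locally uniformly near the diagonal.
\end{Def}

The lowest Taylor term of an antisymmetric function is an odd polynomial in $y-x$. Hence $j\in\{1,3,5,\dots\}\cup\{\infty\}$. The cubic term is a multiple of the Amari--Chentsov tensor of $h$, so $j=1$ unless this tensor vanishes identically.

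\begin{Theorem}\label{thm:main}
Let $h$ be a smooth divergence on $\Omega\subset\R^k$ with order of symmetry $j$.
\begin{enumerate}
\item[(a)] Condition \eqref{E} implies $P=Q$ for all compactly supported $P,Q$ if and only if $k\le 2j$.
\item[(b)] Let $k>2j$ and $p_*=2k/(k+2j)$. If $P,Q$ are compactly supported and one of them has a density in $L^{p_*}$, then \eqref{E} implies $P=Q$. For every $1\le p<p_*$ there are distinct compactly supported densities in $L^p$, continuous except at one point, that satisfy \eqref{E}.
\item[(c)] In every dimension, \eqref{E} together with $h(X_3,Y_3)\eqD h(Y_3,X_3)$ implies $P=Q$ for all compactly supported $P,Q$.
\end{enumerate}
\end{Theorem}

The positive statements are proved in Section 2.1 and the negative ones in Section 2.2. It is convenient to put $d=\sqrt h$ and $d^*(x,y)=d(y,x)$. For finite signed measures $\mu,\nu$ let
\[
F_{\mu\nu}(t)=(\mu\otimes\nu)\{(x,y):d(x,y)<t\}.
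\]
Then \eqref{E} says that the Kolmogorov discrepancy
$\Delta:=\sup|F_{PP}-F_{PQ}|+\sup|F_{QQ}-F_{PQ}|$
vanishes. For each positive integer $i\le j$, Taylor's formula gives
\begin{equation}\label{polar}
d(x,x+\ell\theta)=\ell H(x,\ell,\theta),\qquad (d^*-d)(x,x+\ell\theta)=\ell^{1+i}\,T(x,\ell,\theta)
\end{equation}
for unit vectors $\theta$ and small $\ell\ge0$. Here $H$ and $T$ are smooth up to $\ell=0$, and $H(x,0,\theta)^2=\theta^\top G(x)\theta$. We identify absolutely continuous measures with their densities and write $\Psi_\#\mu$ for the image of $\mu$ under $\Psi$.

\subsection{Identification and stability}

For a finite signed measure $\sigma$ and $t>0$ set
\[
\|\sigma\|_t^2:=(2\pi)^{-k}\int\frac{|\hat\sigma(\xi)|^2}{(1+t^2|\xi|^2)^{(k+1)/2}}\,d\xi
=c_kt^{-k}\iint e^{-|x-y|/t}\,d\sigma(x)\,d\sigma(y).
\]
This is a norm. As $t\downarrow0$ it increases to $\|\sigma\|_{L^2}$, which is infinite if $\sigma$ has no square-integrable density.

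\begin{Theorem}\label{thm:stab}
Let $h$ be a smooth divergence with order of symmetry $j$, let $K\subset\Omega$ be compact, and let $i\le j$ be a positive integer. There are $C,t_0>0$ such that all laws $P,Q$ on $K$ satisfy
\begin{equation}\label{stab}
\|P-Q\|_t^2\le C\big(t^{-k}\Delta+t^{2i}\|P\|_t^2\big),\qquad 0<t\le t_0.
\end{equation}
Moreover, $\Delta=0$ implies $P=Q$ if either $F_{PP}(t)=O(t^{k-2i})$ as $t\to0$, or $F_{QP}=F_{PQ}$.
\end{Theorem}

\begin{proof}
Let $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Let $\mathcal A$ be the class of smooth functions $a(x,\xi)$ all of whose derivatives are $O(\langle\xi\rangle^{-k-1})$, and let $a(x,tD)u=(2\pi)^{-k}\int e^{\mathrm ix\cdot\xi}a(x,t\xi)\hat u(\xi)\,d\xi$. We use two standard facts:
\begin{itemize}
\item $|\langle a(x,tD)u,v\rangle|\le C\|u\|_t\|v\|_t$, uniformly for $t\le1$ and $a$ in a bounded subset of $\mathcal A$;
\item if $a\ge c\langle\xi\rangle^{-k-1}$ with $c>0$, then $\operatorname{Re}\langle a(x,tD)u,u\rangle\ge\frac c2\|u\|_t^2$ for small $t$.
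\end{itemize}
These are the $L^2$-boundedness theorem and the easy G\aa rding inequality of \cite[Chapter 4]{Zwo12}, applied after composing on both sides with $\langle tD\rangle^{(k+1)/2}$.

Take a compact neighbourhood $K'\subset\Omega$ of $K$ and $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $K'$. Let $\chi$ be smooth and non-increasing on $[0,\infty)$ and equal to $1$ near $0$. Choose its support so small that \eqref{polar} applies to all pairs in $\supp\zeta$ with $\chi(d)\ne0$. Put
\begin{align*}
W_t&=t^{-k}e^{-d/t}\chi(d),\qquad B_t(\mu,\nu)=\iint W_t(x,y)\,d\mu(x)\,d\nu(y),\\
\kappa_t(x,z)&=t^k\zeta(x)\zeta(x+tz)W_t(x,x+tz)+(1-\zeta(x)^2)e^{-|z|},\\
\kappa_0(x,z)&=\zeta(x)^2e^{-\sqrt{z^\top G(x)z}}+(1-\zeta(x)^2)e^{-|z|}.
\end{align*}
Define $\kappa_t^*$ like $\kappa_t$, with $d^*$ in place of $d$. We have $d(x,x+tz)/t=|z|H(x,t|z|,z/|z|)$, and $\chi$ acts only where $|z|\ge c/t$. By \eqref{polar}, both $\kappa=(\kappa_t-\kappa_0)/t$ and $\kappa=(\kappa_t-\kappa_t^*)/t^i$ therefore satisfy
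\begin{equation}\label{conormal}
|\partial_x^\alpha\partial_z^\beta\kappa(x,z)|\le C_{\alpha\beta}|z|^{1-|\beta|}e^{-c|z|}
\end{equation}
uniformly in $t$.

The operator $u\mapsto\int\kappa(x,z)u(x+tz)\,dz$ equals $a(x,tD)$ with $a=\int\kappa e^{\mathrm iz\cdot\xi}dz$. Under \eqref{conormal}, a smooth dyadic piece $|z|\sim2^{-n}$ contributes $O(2^{-n(k+1)}(1+2^{-n}|\xi|)^{-k-2})$ to $a$ and to each of its derivatives, and the piece $|z|\gtrsim1$ contributes a rapidly decreasing function. So these symbols are bounded in $\mathcal A$. The symbol of $\kappa_0$ belongs to $\mathcal A$ and is at least $c\langle\xi\rangle^{-k-1}$. The two facts give, for small $t$,
\begin{equation}\label{two}
B_t(\mu,\mu)\ge c\|\mu\|_t^2,\qquad |B_t(\mu,\nu)-B_t(\nu,\mu)|\le Ct^i\|\mu\|_t\|\nu\|_t .
\end{equation}
This holds first for smooth densities supported where $\zeta=1$, and by mollification for all finite signed measures on $K'$.

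Let $\sigma=P-Q$. Then
\[
B_t(\sigma,\sigma)=\big[B_t(P,P)+B_t(Q,Q)-2B_t(P,Q)\big]+\big[B_t(P,Q)-B_t(Q,P)\big].
\]
As a function of $d$, the kernel $W_t$ decreases from $t^{-k}$ to $0$, so the first bracket is at most $t^{-k}\Delta$. The second bracket vanishes if $F_{QP}=F_{PQ}$, which settles that case. In general it equals $B_t(\sigma,P)-B_t(P,\sigma)$. Thus $c\|\sigma\|_t^2\le t^{-k}\Delta+Ct^i\|\sigma\|_t\|P\|_t$, and \eqref{stab} follows.

Finally let $\Delta=0$ and $F_{PP}(t)=O(t^{k-2i})$. On $K\times K$ the function $d$ is comparable to $|x-y|$, so $\mathbb E e^{-|X_1-X_2|/t}=O(t^{k-2i})$. This means that $t^i\|P\|_t$ is bounded. By \eqref{stab}, $\sigma\in L^2$. For smooth $\psi$ supported in $K'$, apply \eqref{two} to $\sigma-\psi$. For $\psi$ itself use $\int_{K'}|W_t(x,y)-W_t(y,x)|\,dy\le Ct^i$, which follows from \eqref{conormal}. This gives
\[
c\|\sigma\|_t^2\le B_t(\sigma,P)-B_t(P,\sigma)\le C\|\sigma-\psi\|_{L^2}+Ct^i\|\psi\|_\infty .
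\]
Letting $t\to0$ and then $\psi\to\sigma$ in $L^2$ yields $\sigma=0$.
\end{proof}

\begin{proof}[Proof of the positive statements in Theorem \ref{thm:main}]
Part (c) is contained in Theorem~\ref{thm:stab}. If $k\le2j$, choose $i\le j$ with $k\le 2i$; the condition on $F_{PP}$ then holds trivially. If a law has a density $f\in L^p$ with $1\le p\le2$, Young's inequality bounds its within-sample distribution function by
\begin{equation}\label{young}
C\|f\|_{L^p}^2\,t^{2k(1-1/p)} .
\end{equation}
For $p=p_*$ the exponent is $k-2j$. Since $F_{PP}=F_{QQ}$, it does not matter which of the two laws has this density.
\end{proof}

For regular densities, \eqref{stab} gives a rate.

\begin{cor}\label{cor:rate}
In the setting of Theorem~\ref{thm:stab}, let $0<\beta\le j$ be finite. Let $f,g$ be densities supported in $K$ with Sobolev $H^\beta(\R^k)$-norm at most $A$. Then $\|f-g\|_{L^2}^2\le C\Delta^{2\beta/(k+2\beta)}$, where $C$ depends only on $h,K,\beta,A$.
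\end{cor}

\begin{proof}
Splitting at $|\xi|=1/t$ gives $\|f-g\|_{L^2}^2\le C\|f-g\|_t^2+Ct^{2\beta}$. Apply \eqref{stab} with $i=\lceil\beta\rceil$ and $\|f\|_t\le A$. Take $t=t_0(\Delta/2)^{1/(k+2\beta)}$, or let $t\to0$ if $\Delta=0$.
\end{proof}

For Lipschitz densities the exponent is $2/(k+2)$. The corresponding exponent in \cite[Corollary 3]{BMP25}, which is stated for symmetric distances, is $1/(k+1)$.

\subsection{Laws that cannot be distinguished}

\begin{Theorem}\label{thm:counter}
Let $h$ be a smooth divergence with order of symmetry $j<k/2$, and let $0<s<k/2-j$. There are a point $x_0$, a closed ball $U\subset\Omega$ and a compactly supported probability density $f(x)\le C|x-x_0|^{s-k}$, continuous off $x_0$, with the following property. Let $\sigma_0$ be smooth, supported in $U$, of integral zero and sufficiently small in $C^{2k+4}$. Then there is a probability density $g\le2f$, continuous off $x_0$, such that $f-g=\sigma_0$ on $U$ and \eqref{E} holds.
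\end{Theorem}

Given $p<p_*$, we can choose $s$ with $k-k/p<s<k/2-j$, and then $f,g\in L^p$. So Theorem~\ref{thm:counter} completes the proof of Theorem~\ref{thm:main}.

Write $L_\mu\sigma:=(F_{\mu\sigma},F_{\sigma\mu})$. For $\nu=\mu-\sigma$, the identities $F_{\mu\mu}=F_{\mu\nu}=F_{\nu\nu}$ are equivalent to
\begin{equation}\label{goal}
L_\mu\sigma=(0,F_{\sigma\sigma}).
\end{equation}
For symmetric $h$ the two components of $L_\mu\sigma$ coincide. We use the asymmetry to find a positive $\mu$ for which they can be prescribed independently, and then solve \eqref{goal} by contraction. A power singularity of $\mu$ controls the small radii (Lemma~\ref{lem:small}). A narrow bump far from the singularity controls the remaining radii (Lemma~\ref{lem:large}).

\paragraph{Normalization.}
Take $i=j$ in \eqref{polar} and choose $x_0$ with $T(x_0,0,\cdot)\not\equiv0$. This function is odd, hence not constant on the sphere. After an affine change of coordinates, $x_0=0$, $G(0)=I$, and $T(0,0,\cdot)$ has a derivative $c_0>0$ at $e_1$ in the direction $e_2$.

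Now replace $d(x,y)$ by $d(\rho x,\rho y)/\rho$ with $\rho$ small, and work in $\{|x|\le100\}$. Then
\[
d^*-d=\epsilon\Theta,\qquad \epsilon=c_0\rho^j .
\]
In the polar coordinates of \eqref{polar}, both $H$ and $\Theta/\ell^{1+j}$ depend smoothly on $\rho\ge0$. At $\rho=0$ we have $H=1$ and $\Theta(x,y)=\Theta_0(y-x)$, where $\Theta_0$ is homogeneous of degree $1+j$ and
\begin{equation}\label{twist}
\partial_2\Theta_0(we_1)=w^j\qquad(w>0).
\end{equation}

Let $\cB=\{|x|\le3\}$, $U=\{|x-e_2|\le\frac12\}$ and $b=-20e_1+10e_2$. Let $\cT$ be the closed $\delta$-neighbourhood of the segment $\{b+ve_1:0.2\le v\le40.1\}$. On $\cT$ put $p(y)=d(b,y)$ and $q(y)=d^*(b,y)$. Let $R=40$, and let $R^*$ be the value of $q$ at the point of the segment where $p=R$.

The parameters $\delta$ and $\rho$ are fixed so small that finitely many conditions, stated as they arise, are met. In particular $|R^*-40|<0.01$, all distances within $\cB\cup\cT$ are less than $39.95$, and all distances between $\cB$ and $\cT\cup\{b\}$ lie in $(6,26)$.

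\paragraph{Function spaces.}
Fix $s'$ and $r$ with
\[
s+j<s'<k/2,\qquad 2k+2<r<2k+3,\qquad r-s\notin\mathbb Z .
\]
Let $C^a$ denote the H\"older spaces. Let $\cC^a_\gamma$ consist of the functions $\phi$ on $(0,\infty)$ for which $\xi\mapsto e^{\gamma\xi}\phi(e^{-\xi})$ belongs to $C^a(\R)$. Let $\cY$ be the Banach space of pairs $Y=(F,F^*)$ with $F=0$ on $[R,\infty)$, $F^*=0$ on $[R^*,\infty)$, and finite norm
\[
\|Y\|_\cY=\|F\|_{\cC^{r+1}_{s+s'}}+\|F^*-F\|_{\cC^{r}_{s+s'+j}} .
\]
On pairs vanishing on $(0,\frac12]$ this norm is equivalent to that of $C^{r+1}\times C^r$. Let $\cX$ be the space of functions $\sigma=\sigma_\cB+\sigma_\cT$ on $\R^k\setminus\{0\}$, with parts supported in $\cB$ and $\cT$, and finite norm
\[
\|\sigma\|_\cX=\sup_{0<v\le4}v^{k-s'}\|\sigma_\cB(v\,\cdot)\|_{C^{r-s-1}(\frac12\le|x|\le2)}
+\|\sigma_\cT\|_{C^{r-k-1}}+\sup_{x\in\cB}\|L_{\delta_x}\sigma_\cT\|_{C^{r+1}\times C^{r+1}} .
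\]
Here $\delta_x$ is the point mass at $x$. Note that $\cX\subset L^1$.

We use three standard facts. In the first two, all H\"older exponents are positive non-integers.
\begin{enumerate}
\item[(A)] Let $\gamma,c>0$. The operator $\beta\mapsto\int_0^\infty z^{\gamma-1}\kappa(\xi,z)\beta(\xi+z)\,dz$ maps $C^a(\R)$ to $C^{a+\gamma}(\R)$. Its norm is at most a constant times the maximum of finitely many seminorms $\sup e^{cz}|\partial_\xi^i\partial_z^{i'}\kappa|$. Indeed, a dyadic decomposition in $z$ shows that its symbol lies in $S^{-\gamma}_{1,0}$, and such operators gain $\gamma$ H\"older derivatives \cite[Chapter VI, \S5.3]{Ste93}.

\item[(B)] For $\gamma>-1$, the operator $I^s\beta(t)=\int_0^t(t-v)^{s-1}\beta(v)\,dv$ is an isomorphism $\cC^a_\gamma\to\cC^{a+s}_{\gamma+s}$. In the variable $\xi$ it is the Fourier multiplier $\Gamma(s)\Gamma(1+\gamma-\mathrm i\tau)/\Gamma(1+\gamma+s-\mathrm i\tau)$. This has no zeros and is an elliptic symbol of order $-s$ by Stirling's formula, so the theorem in \cite{Ste93} applies to it and to its reciprocal. By uniqueness for Abel's equation, $I^s$ is also an isomorphism between the spaces of restrictions to $(0,1]$.

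\item[(C)] The image of a smooth compactly supported density under a submersion is smooth, and it depends smoothly on parameters.
\end{enumerate}

The first lemma controls the quadratic term in \eqref{goal}.

\begin{Lemma}\label{lem:bilinear}
Let $u_1,u_2\in\cX$, one of them of integral zero. Then $(F_{u_1u_2},0)$ and $(0,F_{u_1u_2})$ belong to $\cY$ and have norm at most $C\|u_1\|_\cX\|u_2\|_\cX$.
\end{Lemma}

\begin{proof}
Let both norms be $1$. The function $F=F_{u_1u_2}$ satisfies $F(0+)=0$ and vanishes on $[39.95,\infty)$. Since $2s'>s+s'+j$, it suffices to bound $F'$ in $\cC^r_{2s'-1}$.

Let $\ell=\ell(x,t,\theta)$ solve $\ell H(x,\ell,\theta)=t$. Polar coordinates give $F'(t)=t^{k-1}\Xi(t)$, where
\[
\Xi(t)=\int_{S^{k-1}}\int u_1(x)\,u_2(x+\ell\theta)\,(\ell/t)^{k-1}\partial_t\ell\;dx\,d\theta .
\]
The function $\ell/t$ is smooth up to $t=0$. The map $x\mapsto x+\ell\theta$ is $C^1$-close to a translation, hence a diffeomorphism. Substitute $y=x+\ell\theta$, differentiate $i$ times in $t$, and substitute back. This writes $\Xi^{(i)}$ as a sum of integrals of the same form, with other smooth weights and with $u_1$ replaced by its derivatives of order at most $i$. Therefore
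\begin{equation}\label{split}
\|\Xi\|_{C^{a+i}}\le C\|u_1\|_{W^{i,1}}\|u_2\|_{C^a}.
\end{equation}
Using $d^*$, we may exchange the roles of $u_1$ and $u_2$. For functions supported in $\{|x|\le2\}$, the estimate holds uniformly for the dilated distances $d(v\,\cdot,v\,\cdot)/v$ with $v\le4$.

For the two $\cT$-parts, use \eqref{split} with $a=r-k-1$ and $i=k+1<a$. For a $\cB$-part and a $\cT$-part, the contribution to $F'$ is supported in $[6,26]$ and is controlled by the last term in the norm of $\cX$.

Split the two $\cB$-parts smoothly into dyadic pieces, and consider pieces at radii $v'\le v$. After dilation by $1/v$, the outer piece, viewed as a measure, has a density with $C^{r-s-1}$-norm $O(v^{s'})$. The inner piece has $W^{i,1}$-norm $O(v'^{s'}(v/v')^i)$ for $i=0$ and $i=k$. The pair contributes $(t/v)^k\,\Xi_{v'v}(t/v)$ to $tF'(t)$, where $\Xi_{v'v}$ is supported in $[0,5]$. Interpolating \eqref{split} between $i=0$ and $i=k$ gives
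\[
\|\Xi_{v'v}\|_{C^r}\le Cv^{2s'}(v'/v)^{s'-s-1}.
\]
The sum over $v'$ converges because $s'>s+1$. The local $C^r$-norm of $tF'(t)$ in the variable $\log t$ is then at most $C\sum_{v\gtrsim t}(t/v)^kv^{2s'}\le Ct^{2s'}$, because $2s'<k$.
\end{proof}

From now on $\zeta$ is a smooth non-increasing function that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

\begin{Lemma}\label{lem:small}
There are a function $0\le m_0\le C|x|^{s-k}$, smooth off $0$ and supported in $\cB\setminus U$, and a bounded linear map $S_0:\cY\to\cX$ with the following properties. Each $S_0Y$ has integral zero and is supported in $\{|x|\le\frac52\}\setminus U$. The operator $L_{m_0}S_0$ is bounded on $\cY$, and $L_{m_0}S_0Y=Y$ on $(0,1]$.
\end{Lemma}

\begin{proof}
\emph{Step 1: two opposite cones.} Parametrize unit vectors $\theta$ near $e_1$ by $(\theta_2,\dots,\theta_k)$. Let $\chi$ be a smooth probability density in these coordinates, supported within $\delta$ of $e_1$. Let $m_0$ be the image of $u^{s-1}\zeta(u)\chi(\omega)\,du\,d\omega$, $u>0$, under $x=-u\omega$. In the opposite cone use the coordinates $\theta=y/|y|$ and $v=d(0,y)$. Write $\partial$ for $\partial/\partial\theta_2$ at fixed $v$. For $\tau\in[0,1]$ put $d_\tau=d+\tau\epsilon\Theta$ and $v_\tau=d_\tau(0,y)$.

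Let $\alpha,\beta$ be restrictions to $(0,1]$ of functions in $\cC^{r-s}_{s'-1}$. Extend them, by a fixed bounded linear operator, to functions of integral zero supported in $(0,2]$. Define
\[
\sigma_1=\alpha(v)\chi(\theta)\,dv\,d\theta,\qquad \sigma_2=\partial\big(\beta(v_1)\chi(\theta)\big)\,dv\,d\theta .
\]
Lebesgue measure is $v^{k-1}dv\,d\theta$ times a smooth positive function. Hence $\sigma_1,\sigma_2\in\cX$, with bounded dependence on $\alpha,\beta$. Both have integral zero and the required support.

\emph{Step 2: Abel operators.} Fix $\omega,\theta$ and put $w=u+v$, $\lambda=v/w$. The vector $(y-x)/w$ is smooth in $(w,\lambda)\in[0,7]\times[0,1]$ and close to $e_1$. By \eqref{polar},
\[
d_\tau(x,y)=wD_\tau(w,\lambda),\qquad \Theta(x,y)=w^{1+j}\times(\text{a smooth function}).
\]
Here $D_\tau$ is smooth, also in the parameters $(\rho,\omega,\theta)$. It equals $1$ at the \emph{limit point} $(\rho,\omega,\theta)=(0,e_1,e_1)$.

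The map
\[
(w,\lambda)\longmapsto\Big(d_\tau,\frac{v_\tau}{d_\tau}\Big)=\Big(wD_\tau(w,\lambda),\ \lambda\frac{D_\tau(w\lambda,1)}{D_\tau(w,\lambda)}\Big)
\]
is close to the identity and preserves the sides $w=0$, $\lambda=0$ and $\lambda=1$. So it is a diffeomorphism onto its image, and $u=w(1-\lambda)$ equals $d_\tau-v_\tau$ times a smooth positive function. For $\gamma\in\{s,s+1\}$ and a smooth amplitude $a(w,\lambda)$, it follows that
\[
\cI_\tau^\gamma[a]\phi:=(d_\tau)_\#\big(u^{\gamma-1}\zeta(u)\,a\,\phi(v_\tau)\,du\,dv\big)
=\int_0^t(t-v)^{\gamma-1}\tilde a(t,v/t)\,\phi(v)\,dv
\]
with $\tilde a$ smooth. Only $w\le5$ occurs below, so we cut off all amplitudes to $w\le6$.

Substitute $t=e^{-\xi}$ and $v=te^{-z}$. After removing the weights, the kernel becomes
\[
(1-e^{-z})^{\gamma-1}e^{-s'z}\,\tilde a(e^{-\xi},e^{-z}).
\]
By (A), $\cI_\tau^\gamma[a]$ maps $\cC^{r-s}_{s'-1}$ boundedly to $\cC^{r-s+\gamma}_{s'-1+\gamma}$. It depends continuously in operator norm on $a$ and on the parameters. A factor $w^{1+j}$ in $a$ raises the lower index of the target space by $1+j$.

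\emph{Step 3: a triangular system.} Since $d=v$ when $u=0$, we have $\partial d=uZ$ with $Z$ smooth. At $\rho=0$ we have $\partial d=uv\,(\omega\cdot\partial\theta)/|u\omega+v\theta|$, so $Z=0$ at the limit point. By \eqref{twist}, $\partial\Theta=vw^j$ there.

Let $\alpha^\tau$ and $\beta^\tau$ denote $\alpha(v)$ and $\beta(v_1)$ expressed as functions of $v_\tau$. These substitutions are uniformly bounded in $\cC^{r-s}_{s'-1}$. Write $L_{m_0}\sigma_i=(F_i,F_i^*)$. For $\phi\in C_c^\infty[0,\infty)$,
\begin{equation}\label{test}
\iint\phi(d)\,d\mu\,d\sigma=-\int\phi'F_{\mu\sigma}\,dt,\qquad \iint\phi(d^*)\,d\mu\,d\sigma=-\int\phi'F_{\sigma\mu}\,dt .
\end{equation}
Integrate by parts in $\theta_2$ for $\sigma_2$. Use $\partial d^*=uZ+\epsilon\,\partial\Theta$, and use $\phi(d^*)-\phi(d)=\epsilon\int_0^1\phi'(d_\tau)\Theta\,d\tau$ for both $\phi$ and $\phi'$. With the right-hand sides averaged against $\chi(\omega)\chi(\theta)$, we obtain
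\begin{align*}
F_1'&=\cI_0^s[1]\alpha, & \frac{F_1^*-F_1}{\epsilon}&=-\int_0^1\cI_\tau^s[\Theta]\alpha^\tau\,d\tau,\\
F_2'&=\partial_t\,\cI_0^{s+1}[Z]\beta^0, & \frac{F_2^*-F_2}{\epsilon}&=\cI_1^s[\partial\Theta]\beta-\partial_t\int_0^1\cI_\tau^{s+1}[Z\Theta]\beta^\tau\,d\tau .
\end{align*}
By Step 2, the left column lies in $\cC^r_{s+s'-1}$ and the right column in $\cC^r_{s+s'+j}$. Hence $(F,F^*)=L_{m_0}(\sigma_1+\sigma_2)$ belongs to $\cY$, with bounded dependence on $(\alpha,\beta)$.

Consider the map $(\alpha,\beta)\mapsto(F',(F^*-F)/\epsilon)$, restricted to $(0,1]$. As $\rho,\delta\to0$ it has the form
\[
\begin{pmatrix} I^s+o(1) & o(1)\\ O(1) & t^jI^s\,v+o(1)\end{pmatrix}
\]
in operator norm, where $t^j$ and $v$ act by multiplication. The diagonal limits are isomorphisms by (B). So the map is invertible for small $\rho,\delta$. Given $Y$, solve for $(\alpha,\beta)$ and put $S_0Y=\sigma_1+\sigma_2$. Since $F(0+)=0$, we get $L_{m_0}S_0Y=Y$ on $(0,1]$.
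\end{proof}

A point mass at $b$ would control the radii beyond $1$, but we need a density. Moreover, a point mass would transmit the singularity of $S_0Y$ to the radius $d(b,0)$. We therefore use a bump that is singular when seen from $\cT$ and smooth when seen from $\cB$.

\begin{Lemma}\label{lem:large}
Let $M=4k+10$, and let $\cY_1$ be the subspace of $\cY$ of pairs that vanish on $(0,1]$. For all small $\eta>0$ there is a continuous function $m_1\ge0$, supported within $O(\eta)$ of $b$, such that the following holds with $m=\eta m_0+m_1$ and $C$ independent of $\eta$.
\begin{enumerate}
\item[(i)] If $\sigma\in L^1(\cB)$ has integral zero, then $L_{m_1}\sigma\in\cY_1$ and $\|L_{m_1}\sigma\|_\cY\le C\eta^{-r-1}\|\sigma\|_{L^1}$.
\item[(ii)] There is a bounded linear map $S_1:\cY_1\to\cX$ with $L_mS_1Y\in\cY$ and $\|Y-L_mS_1Y\|_\cY\le C\eta^{M-r-1}\|Y\|_\cY$. Its values have integral zero and are supported in a fixed compact subset of the interior of $\cT$.
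\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Step 1: the bump.} Write $x=(x_1,x')$ and $n(x)=x_1-\iota|x'|^2$. Put
\[
\Pi(x)=c\,n(x)_+^{(k-1)/2}e^{-x_1}\zeta(x_1/\Lambda),\qquad m_1(x)=\eta^{-k}\Pi\big((x-b)/\eta\big).
\]
Choose $c$ so that the $x_1$-marginal of $\Pi$ is $z_+^{k-1}e^{-z}\zeta(z/\Lambda)/(k-1)!$. The large constant $\Lambda$ depends only on $k$ and $r$ and is specified in Step 4. Then $\iota>0$ is chosen so that $\nabla n$ makes an angle less than $0.1$ with $e_1$ on $\supp\Pi$. Both are fixed before $\delta$ and $\rho$, and $\eta$ is chosen last.

The function
\[
\Psi(x)=\frac{d(b,y)-d(b+\eta x,y)}{\eta}
\]
is smooth in $(x,y,\eta)$ up to $\eta=0$. There it equals $\omega(y)\cdot x$, where $\omega(y)=-\nabla_xd(b,y)$ is close to the unit vector from $b$ to $y$.

For $y\in\cB$, the vector $\omega(y)$ makes an angle greater than $0.3$ with $\pm e_1$. So $(\Psi,n)$ is a submersion near $\supp\Pi$. Apply (C) to the smooth factor of $\Pi$, cut off to a neighbourhood of $\supp\Pi$, and integrate against $n_+^{(k-1)/2}$. This shows that $\Psi_\#\Pi$ is smooth, uniformly in $y$ and $\eta$. Hence $\|F_{m_1\delta_y}\|_{C^{r+1}}\le C\eta^{-r-1}$. The same holds for $d^*$. Integration against $\sigma$ proves (i).

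\emph{Step 2: the bump seen from $\cT$.} For $y\in\cT$ the function $\Psi$ is close to $x_1$. In the coordinates $(n,x')$ write $\Psi=\Psi_0(x')+n\Psi_1$, with $\Psi_0$ close to $\iota|x'|^2$ and $\Psi_1$ close to $1$. Taylor's formula at the minimum $x'_*$ of $\Psi_0$ gives $\Psi_0=\Psi_0(x_*')+|\Sigma(x')(x'-x_*')|^2$, with a smooth matrix $\Sigma$ close to $\sqrt\iota I$. Thus $\tilde n=n\Psi_1$ and $\tilde x=\Sigma(x')(x'-x_*')$ are coordinates near $\supp\Pi$. They depend smoothly on $(\eta,y)$, and
\[
\Psi-\min_{\supp\Pi}\Psi=\tilde n+|\tilde x|^2 .
\]
In particular $p_\eta(y):=\max_{x\in\supp m_1}d(x,y)$ is smooth in $(\eta,y)$, with $p_0=p$.

For smooth $a$, the image of $\tilde n_+^{(k-1)/2}a(\tilde n,\tilde x)$ under $z=\tilde n+|\tilde x|^2$ is
\[
z^{k-1}\int_{\{w\in\R^{k-1}:\,|w|<1\}}(1-|w|^2)^{(k-1)/2}\,a\big(z(1-|w|^2),\sqrt z\,w\big)\,dw .
\]
The integral is smooth and even in $\sqrt z$, hence smooth in $z\ge0$ \cite{Whi43}. So the image of $m_1$ times a smooth weight under $z=(p_\eta(y)-d(x,y))/\eta$ is $z^{k-1}$ times a smooth function of $(\eta,y,z)$ with bounded support in $z$. For weight $1$ and $\eta=0$ call this function $\kappa_{\omega(y)}$. It depends smoothly on $\omega(y)$, and $\kappa_{e_1}(z)=e^{-z}\zeta(z/\Lambda)/(k-1)!$. The same statements hold for $d^*$, with a function $q_\eta$ in place of $p_\eta$.

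\emph{Step 3: a first inverse.} By \eqref{twist}, the gradients of $p$ and $q=p+\epsilon\Theta(b,\cdot)$ are linearly independent on $\cT$. Also, $q$ increases along $\{p=R\}$ in the direction of $e_2$.

Take a ray from $b$, tilted slightly from $e_1$ towards $-e_2$. Both $p$ and $q$ increase along it, so $p\le R$ implies $q<R^*$ there. Take a vector field along which $p$ has derivative $1$ and $q$ has derivative $0$. Multiply it by a non-negative cutoff to a thin neighbourhood of the ray, normalized on each level set of $p$. This gives a smooth field $V$, supported in the interior of $\cT$, with
\[
Vq=0,\qquad Vp\ge0,\qquad p_\#(Vp\,dy)=1\text{ on }[\tfrac13,40.02],\qquad q<R^*\text{ on }\supp V\cap\{p\le R\}.
\]
Tilting towards $e_2$ gives a field $V^*$ with the same properties, with $(p,R)$ and $(q,R^*)$ exchanged.

For $Y=(A,A^*)\in\cY$ vanishing on $(0,\frac12]$, put $\tilde A=(1-\eta\partial_t)^kA$ and $\tilde A^*=(1-\eta\partial_t)^kA^*$, and define
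\[
\sigma=\operatorname{div}\big(\tilde A(p_\eta)V\big),\qquad \sigma^*=\operatorname{div}\big(\tilde A^*(q_\eta)V^*\big),\qquad SY=\sigma+\sigma^* .
\]
These functions lie in $C^{r-k-1}$ and have integral zero. For small $\eta$, compactness shows that $p_\eta\le R$ and $q_\eta\le R^*$ on both supports. Hence both terms of the decomposition $Y-L_mSY=E_1Y+E_2Y$, where
\[
E_1Y=(A-F_{m_1\sigma},\,A^*-F_{\sigma^*m_1}),\qquad E_2Y=-(F_{m_1\sigma^*},\,F_{\sigma m_1})-\eta L_{m_0}SY,
\]
satisfy the support conditions of $\cY$. We estimate them in the norm
\[
\|Y\|_{(\eta)}=\|A(\eta\,\cdot)\|_{C^{r+1}}+\|A^*(\eta\,\cdot)\|_{C^r}.
\]
For $\mu$ supported away from $\cT$, integration by parts in \eqref{test} gives
\begin{equation}\label{div}
F_{\mu\sigma}=d_\#\big(V_yd\cdot\tilde A(p_\eta(y))\,\mu(dx)\,dy\big),\qquad
F_{\sigma\mu}=d^*_\#\big(V_yd^*\cdot\tilde A(p_\eta(y))\,\mu(dx)\,dy\big).
\end{equation}

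\emph{Step 4: the error $E_1$.} Apply Step 2 with the weight $V_yd$, and then (C) with the submersion $p_\eta$. This gives
\[
F_{m_1\sigma}(t)=\int_0^\infty z^{k-1}\kappa(\eta,t+\eta z,z)\,\tilde A(t+\eta z)\,dz
\]
with $\kappa$ smooth and of bounded support in $z$. At $\eta=0$ the weight is $Vp$. So for $t\in[\frac13,40.02]$, the function $\kappa(0,t,\cdot)$ is an average of the functions $\kappa_{\omega(y)}$ with respect to a probability measure on $\{p=t\}$. On the other hand, $k$ integrations by parts give
\[
A(t)=\int_0^\infty\frac{z^{k-1}e^{-z}}{(k-1)!}\,\tilde A(t+\eta z)\,dz .
\]
Subtract the two formulas. Insert a cutoff in $t+\eta z$ that equals $1$ on $[\frac12,40.01]$ and is supported in $[\frac13,40.02]$. Now apply (A) in the variable $\xi=t/\eta$, with $\gamma=k$ and $c=\frac12$. Each derivative falling on the argument $t+\eta z$ gains a factor $\eta$. Hence, up to $O(\eta)$, the seminorms of the kernel are bounded by those of $\kappa_{\omega(y)}(z)-e^{-z}/(k-1)!$ for $y\in\cT$. This bound does not involve $V$. It is as small as we wish if $\Lambda$ is large and then $\delta,\rho$ are small. The second component is treated in the same way. We can therefore arrange that
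\[
\|E_1Y\|_{(\eta)}\le\tfrac12\|Y\|_{(\eta)}\qquad\text{for all small }\eta .
\]
The formula also shows that $E_1$ moves the left end of the support by at most $C\eta$.

\emph{Step 5: the error $E_2$.} For $x$ near $b$, the map $y\mapsto(d^*(x,y),p_\eta(y))$ is a submersion on $\cT$. By \eqref{div} and (C),
\[
F_{\sigma\delta_x}(t)=\int \mathcal K(\eta,x,t,t')\,\tilde A(t')\,dt'
\]
with $\mathcal K$ smooth. It vanishes at $x=b$ because $Vq=0$. So $\mathcal K$ and all its $t$-derivatives are $O(\eta)$ for $x\in\supp m_1$.

For $x\in\cB$, the direction from $x$ to $y\in\cT$ stays away from $\pm e_1$. So both $(d(x,\cdot),p_\eta)$ and $(d^*(x,\cdot),p_\eta)$ are submersions, and $L_{\delta_x}\sigma$ is given by uniformly smooth kernels. The same arguments apply to $\sigma^*$. In particular $S$ is bounded into $\cX$. Since $|\tilde A|+|\tilde A^*|\le C\|Y\|_{(\eta)}$, we also get
\[
\|E_2Y\|_{(\eta)}\le C\eta\|Y\|_{(\eta)} .
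\]
If $Y$ vanishes below $t_1\in[\frac12,1]$, then $E_2Y$ vanishes below $t_1-\max_\cT|p-q|-C\eta$. We take $\rho$ so small that $\max_\cT|p-q|\le1/(4M)$.

\emph{Step 6: iteration.} Let $N=\lceil\log_2(1/\eta)\rceil$ and $S'=S\sum_{i<N}E_1^i$. Then
\[
E:=I-L_mS'=E_1^N+E_2\sum_{i<N}E_1^i
\]
has norm $O(\eta)$ with respect to $\|\cdot\|_{(\eta)}$. For small $\eta$ it lowers $t_1$ by at most $1/(4M)+C(N+1)\eta\le1/(2M)$. Thus $S_1=S'\sum_{i<M}E^i$ is defined on $\cY_1$, because all pairs that occur vanish on $(0,\frac12]$. We have $I-L_mS_1=E^M$. On such pairs $c\eta^{r+1}\|Y\|_\cY\le\|Y\|_{(\eta)}\le C\|Y\|_\cY$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
For $Y\in\cY$ put
\[
Y_1=Y-L_m(\eta^{-1}S_0Y)=(Y-L_{m_0}S_0Y)-\eta^{-1}L_{m_1}S_0Y .
\]
By Lemma~\ref{lem:small} and Lemma~\ref{lem:large}(i), $Y_1\in\cY_1$ and $\|Y_1\|_\cY\le C\eta^{-r-2}\|Y\|_\cY$. By Lemma~\ref{lem:large}(ii), the operator $S_2Y=\eta^{-1}S_0Y+S_1Y_1$ satisfies
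\[
\|I-L_mS_2\|_{\cY\to\cY}\le C\eta^{M-2r-3}.
\]
The exponent is positive. Fix $\eta$ so that this norm is less than $1$. Then $\mathcal S=S_2(L_mS_2)^{-1}:\cY\to\cX$ is a bounded right inverse of $L_m$. Its values have integral zero and vanish on $U$.

Let $m_2=|x|^{s'-k}\zeta_\cB+\zeta_\cT$, where $\zeta_\cB$ and $\zeta_\cT$ are smooth non-negative functions supported in $\cB$ and $\cT$. Take them equal to $1$ on $\{|x|\le\frac52\}$ and on $\supp V\cup\supp V^*$, respectively. Then $m_2\in\cX$. Put
\[
\mu=m+\epsilon_1m_2,\qquad \sigma=\sigma_0+\mathcal SY .
\]
Equation \eqref{goal} becomes
\begin{equation}\label{fixed}
Y=-L_m\sigma_0-\epsilon_1L_{m_2}\sigma+(0,F_{\sigma\sigma}).
\end{equation}
The support of $m$ has positive distance from $U$. So $L_m\sigma_0$ vanishes near $0$, and \eqref{split} with $i=0$ gives $\|L_m\sigma_0\|_\cY\le C\|\sigma_0\|_{C^{2k+4}}$. By Lemma~\ref{lem:bilinear}, $L_{m_2}\sigma$ is a bounded linear function of $\sigma$, and $(0,F_{\sigma\sigma})$ is a bounded quadratic one.

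Fix $\epsilon_1>0$ with $\epsilon_1\|L_{m_2}\mathcal S\|\le\frac14$. For small $\sigma_0$, the right-hand side of \eqref{fixed} is then a contraction of a ball in $\cY$ of radius $C\|\sigma_0\|_{C^{2k+4}}$. Its fixed point gives a solution $\sigma$ of \eqref{goal} with integral zero and $\sigma=\sigma_0$ on $U$. If $\sigma_0$ is small enough, then
\[
|\sigma|\le C\|\sigma_0\|_{C^{2k+4}}\,m_2\le\epsilon_1m_2\le\mu .
\]
Hence $\nu=\mu-\sigma$ satisfies $0\le\nu\le2\mu$ and has the same mass as $\mu$. Both are continuous off $0$ and bounded by $C|x|^{s-k}$. Divide by their common mass and undo the affine changes of coordinates. Taking any ball inside the image of $U$ gives the theorem.
\end{proof}

\begin{Remark}
The condition $F_{PP}(t)=O(t^{k-2j})$ in Theorem~\ref{thm:stab} concerns one of the three distributions that are being compared. For $k>2j$ its exponent is optimal as well. By \eqref{young}, the counterexamples can be chosen with $F_{PP}(t)=O(t^\gamma)$ for any given $\gamma<k-2j$.
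\end{Remark}

\section{Examples}

To apply Theorem~\ref{thm:main}, one only needs the first non-zero Taylor term of $h(x,y)-h(y,x)$.

\begin{bsp}[Bregman divergences]
Let $\Omega$ be convex, and let $\phi$ be smooth with positive definite Hessian. For $h(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)\cdot(x-y)$ and $z=y-x$,
\[
h(x,y)-h(y,x)=\tfrac16D^3\phi(x)[z,z,z]+O(|z|^4).
\]
So $j=1$ unless $\phi$ is quadratic. In that case $h$ is a squared Mahalanobis distance, the only symmetric Bregman divergence \cite{BNN10}. For $k\le2$, every such $h$ characterizes compactly supported laws through \eqref{E}. For $k\ge3$, only the squared Mahalanobis distances do. All others have the sharp exponent $2k/(k+2)$. These include the Itakura--Saito divergence and Stein's loss on covariance matrices of size at least $2\times2$.
\end{bsp}

\begin{bsp}[Entropic distance]
The distance \eqref{entropic} has $j=1$. The sublevel sets of $h(x,\cdot)$ are compact in $\R^k_{>0}$. So if $P$ is compactly supported, \eqref{E} forces $Q$ to be compactly supported too. Hence a compactly supported $P$ is characterized among \emph{all} laws $Q$ if $k\le2$, or if $k\ge3$ and $P$ has a density in $L^{2k/(k+2)}$.

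In high dimensions the failure can be almost total. Take distinct laws $P_0,Q_0$ on $\R^3_{>0}$ that satisfy \eqref{E}, and let $a<1$ be their Hellinger affinity. On $\R^k_{>0}$ let $P$ and $Q$ consist of $\lfloor k/3\rfloor$ independent copies of $P_0$ and $Q_0$, respectively. Let any remaining coordinates be independent and uniform on $[1,2]$. Since $h$ is a sum over the blocks, \eqref{E} still holds. Yet the total variation distance between $P$ and $Q$ is at least $1-a^{\lfloor k/3\rfloor}$.
\end{bsp}

\begin{bsp}[Compositional data]
On the open simplex with $k+1$ parts, the Kullback--Leibler divergence is a non-quadratic Bregman divergence in $k$ affine coordinates. It characterizes compactly supported laws of compositions with two or three parts. It fails to do so with four or more parts, as for nucleotide frequencies. With four parts the sharp exponent is $6/5$.
\end{bsp}

\begin{bsp}[Higher orders of symmetry]
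The Jeffreys, Jensen--Shannon and squared Hellinger divergences are symmetric. They characterize compactly supported laws on the open orthant or simplex in every dimension. For odd $j$, the divergence $h(x,y)=|x-y|^2\exp((y_1-x_1)^j)$ has order of symmetry $j$. So each of the critical dimensions $2,6,10,\dots$ occurs.
\end{bsp}

\section{Conclusion}

For smooth divergences and compactly supported laws, a single local invariant decides whether the three interpoint distributions characterize equality of laws. The order of symmetry $j$ gives both the critical dimension $2j$ and, above it, the critical exponent $2k/(k+2j)$. In the counterexamples the three distributions agree exactly, so no other way of comparing them can reveal a difference. The remedy is inexpensive: by Theorem~\ref{thm:main} it is enough to use the between-sample divergences in both argument orders, or to symmetrize $h$.

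Two restrictions remain. The positive results use compact support, and we have not decided whether the entropic distance in dimensions one and two characterizes laws that both reach the boundary of the orthant or infinity. Smoothness excludes the Canberra and Bray--Curtis dissimilarities, as well as asymmetric norms. The latter correspond formally to $j=0$, which suggests that for them the exponent $2$ is sharp in each fixed dimension.

\end{document}
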